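# Loss Landscapes of Dynamic Sampling Layers: Pixel Locking and the Inverse-Square Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic sampling layers can represent dependencies at any distance, but little is known about when descent finds them. We study one layer that forms a weighted sum of $K$ interpolated samples of a homogeneous random field on a periodic grid, under the population squared loss. We first take inputs with the inverse-square spectrum used to model natural images, with a small low-frequency cutoff. If the target is a nonnegative combination of distant pixels and the weights are nonnegative and kept optimal, then gradient flow with bilinear interpolation never moves a sampling point by more than a constant depending only on $K$. Spurious minima persist when $K$ is a small fixed fraction of the number of pixels. We then add back the variance that interpolation removes, and determine exactly when this correction works. The corrected loss has a non-increasing path to zero from every point, for every $K$ and every target on at most $K$ pixels, if and only if the spectrum is a lattice inverse-square law, possibly anisotropic or degenerate. Both the confinement and its removal extend to offsets that are unconstrained functions of a patch of a Gaussian input.

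## 1. Introduction

Spatial attention lets a vision model relate distant parts of an image. Dynamic sampling promises the same reach at linear cost: each output reads a few positions, and the positions are learned. Such a layer can clearly represent a distant dependency. It is less clear that training can find one, since the gradient with respect to a position involves only the adjacent pixels.

Morle and Zaffino [1] reduce these layers to one operator, warping, and analyze it on IID inputs and homogeneous random fields. They compute the variance lost to interpolation, and separately examine the loss landscape through plots. We show that the lost variance determines whether distant offsets can be reached.

Natural images have a power spectrum close to $|\xi|^{-2}$ [2, 3]. Their correlations decay slowly, so a sampling point is attracted to its target from far away. We prove that interpolation overwhelms this attraction, and that the attraction suffices once the effect of interpolation is cancelled. All results concern one layer and its population squared loss.

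- **Locking.** For inverse-square inputs with a small cutoff, a distant nonnegative target and optimal nonnegative weights, gradient flow moves each point a bounded distance (Theorem 1). The bound is independent of the image size and the training time. Traps remain when very many points are used (Theorem 2).
- **Characterization.** After a variance correction, the landscape is free of traps for all targets on at most $K$ pixels, and all $K$, exactly for the inverse-square family of spectra (Theorem 5). No overparameterization is needed, and the target may have any signs.
- **Convergence.** For the isotropic spectrum and positive targets on non-adjacent pixels, coordinate descent on the corrected loss recovers the target exactly, at a geometric rate (Theorem 6).

### 1.1. Deformable Convolutions and Warping

Spatial transformers [4], active convolutions [5] and deformable convolutions [6] learn positions through bilinear interpolation. Recent versions form a weighted sum of samples, with nonnegative [7] or unrestricted [8] weights, and this is the layer we analyze. Warps are also used as the main component of neural PDE solvers [9]. Jiang et al. [10] identify the locality of the bilinear gradient as a practical difficulty. Khalfaoui-Hassani et al. [11] report that enlarging the range of learned positions stops helping under bilinear interpolation, but continues to help with wider learnable kernels.

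### 1.2. Interpolation Artifacts

In image registration, interpolation is known to create periodic local optima in the cost of a transformation [12, 13, 14]. Constant-variance kernels [15] address this, and partial volume interpolation [16] avoids forming interpolated intensities. The mechanism for one point and the idea behind our correction come from that literature. Our contribution is to control many interacting points, and to determine when the correction removes every trap.

### 1.3. Other Approaches to Learning Positions

Guarantees for descent on spike positions typically require a good initialization [17, 18] or heavy overparameterization [19]. Local search for sparse regression has been analyzed with IID designs and unrestricted swaps [20].

The closest work to our positive result is by Panigrahy, Sachdeva and Zhang [21], who apply Earnshaw's theorem to two-layer networks. For potentials that are eigenfunctions of the Laplacian, they show that a nontrivial local minimum places at least one unit on a target unit. They obtain full recovery for random targets with a specially constructed activation. Our Lemma 4 is a lattice version of their Laplacian computation. On the lattice it gives a result for every target, and we also prove the converse. Our notion of a trap follows the spurious valleys of [22], and our rounding step is standard for multilinear relaxations [23].

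## 2. Warping

Let $x$ be a centered random field on the grid $(\mathbb Z/n\mathbb Z)^2$, with $n\ge3$. Distances are measured in the maximum norm, and a *cell* is a closed unit square whose corners are pixels. We assume that the covariance $\mathbb E[x_ux_{u'}]=R(u-u')$ is homogeneous and positive definite. Write $S(\xi)$ for its spectrum, $J=R^{-1}$ and $\|w\|^2=\langle w,Rw\rangle$.

The *inverse-square field* with cutoff $m>0$ has $J=m^2-\Delta$, where $\Delta$ is the five-point Laplacian. Equivalently,

$$S(\xi)=\frac1{m^2+4-2\cos\xi_1-2\cos\xi_2}. \tag{1}$$

Following [1, 4], the sample at a real position $\theta$ is $\langle p(\theta),x\rangle$, where

$$p(\theta)_u=\varphi(\theta_1-u_1)\,\varphi(\theta_2-u_2).$$

Unless stated otherwise, $\varphi(t)=\max(1-|t|,0)$, which is bilinear interpolation. A layer with positions $\theta_1,\dots,\theta_K$ and weights $a_1,\dots,a_K$ outputs $\langle\mu,x\rangle$, where $\mu=\sum_ka_kp(\theta_k)$.

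The target is $\langle\nu,x\rangle$, where $\nu\neq0$ has support $T$ and $|T|\le K$. The population loss and its gradient are

$$L(a,\theta)=\|\nu-\mu\|^2,\qquad \nabla_{\theta_k}L=-2a_k\langle\nabla p(\theta_k),U\rangle,\qquad U=R(\nu-\mu). \tag{2}$$

The minimum of $L$ is zero. Any square-integrable target whose best linear predictor is $\langle\nu,x\rangle$ has the same loss up to a constant. For Gaussian $x$, this covers nonlinear functions of $K$ pixels.

### 2.1. Training a Sampling Layer

A *trap* is a parameter value from which no continuous path with non-increasing loss reaches zero loss.

Offsets are commonly trained more slowly than weights in order to keep training stable [1]. We model this by keeping the weights optimal. A *descent trajectory* is a locally absolutely continuous path $\theta(t)$ with the following property. For almost every $t$, there is a minimizer $a$ of $L(\cdot,\theta(t))$ over $a\ge0$ such that every non-integer coordinate satisfies

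$$\dot\theta_{k,i}=-\gamma_{k,i}(t)\,\partial_{\theta_{k,i}}L(a,\theta),\qquad\gamma_{k,i}(t)\ge0 .$$

This includes gradient flow with any coordinatewise learning rates and any convention on the grid lines.

## 3. Locking Analysis

Our first result allows any initial arrangement of the points, including the usual $3\times3$ block. Proofs are given in the supplementary material.

**Theorem 1.** *For every $K$ there are $\rho,m_0>0$ with the following property. Let the input be the inverse-square field with $m\le m_0$, and let $\nu\ge0$. If all $K$ points start at distance at least $\rho$ from $T$, then along every descent trajectory, no point ever moves farther than $\rho/8$ from its start.*

For example, take $m=1/n$, so that correlations extend across the image. Let the task be to copy one pixel at distance at least $n/4$ from the initial points. Predicting zero has loss $R(0)=(2\pi)^{-1}\log n+O(1)$. For fixed $K$ and large $n$, the loss stays above $R(0)-O(1)$ for all time, although a single point could solve the task exactly.

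The reason is that averaging neighboring pixels reduces variance while barely changing the correlation with a distant target. A cluster of points therefore prefers to spread out, and its trailing point cannot cross the next grid line. The cluster may break apart, but this can happen at most $K-1$ times.

### 3.1. Many Sampling Points

Let $A$ be the potential kernel of $\mathbb Z^2$, normalized by $A(0)=0$ and $\Delta A=\delta_0$. Define

$$\Psi(\theta)=\sum_{u,u'}p(\theta)_u\,p(\theta)_{u'}\,A(u-u').$$

This is the variance that interpolation removes from a field whose semivariogram is $A$. It depends only on the fractional parts $t_1,t_2$ of $\theta$. For bilinear interpolation, with $\omega_i=2t_i(1-t_i)$,

$$\Psi=\tfrac14(\omega_1+\omega_2)-\left(\tfrac12-\tfrac1\pi\right)\omega_1\omega_2 . \tag{3}$$

**Theorem 2.** *Let $\varphi$ be compactly supported and $C^1$ on each interval $[j,j+1]$, with $\sum_j\varphi(t-j)=1$. For every $\delta>0$ there are $s,m_0>0$, independent of $K$ and $n$, with the following property. Let the input be the inverse-square field with $m\le m_0$, and let $\nu\ge0$. If the points are at distance at least $s$ from each other and from $T$, then the optimal real weights are positive and*

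$$\big|\nabla_{\theta_k}L+a_k^2\,\nabla\Psi(\theta_k)\big|\le\delta a_k^2\qquad\text{for all }k. \tag{4}$$

*Derivatives on grid lines are one-sided. For bilinear interpolation and $\delta=1/4$, every $K$-tuple of cells with these separations contains the positions of a trap.*

Up to its scale and a small error, the offset gradient is thus set by the sub-pixel position and not by the task. For a fixed target, traps exist with $K$ of order $n^2/s^2$.

These traps survive two natural changes. For Gaussian $x$, the minimum of $L$ over real weights is the conditional variance of the target given the samples, so an optimal nonlinear readout has the same landscape in $\theta$. Also, the variance-preserving cosine kernel of [1] is bilinear interpolation after rescaling each weight and reparameterizing each cell.

### 3.2. Other Spectra

For one point, no asymptotics are needed and the class of inputs is larger.

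**Proposition 3.** *Suppose the off-diagonal entries of $J$ are nonpositive, and negative between nearest neighbors. Let $K=1$ and $\nu=\delta_\tau$. Then each of the $n^2-4$ cells not containing $\tau$ contains the position of a trap. The assumption holds for*

$$S(\xi)=(m^2+4-2\cos\xi_1-2\cos\xi_2)^{-\alpha/2}+\sigma^2,\qquad m>0,\quad0<\alpha\le2,\quad\sigma\ge0 .$$

## 4. Variance Correction

Equation (4) suggests charging each point for the variance it removes. Define

$$F(a,\theta)=L(a,\theta)+\sum_ka_k^2\,v(\theta_k),\qquad v(\theta)=R(0)-\|p(\theta)\|^2 . \tag{5}$$

The function $v$ uses only covariances within one cell. It vanishes at pixels, where $F=L$. If $Z_1,\dots,Z_K$ are independent random pixels with laws $p(\theta_k)$, then

$$F(a,\theta)=\mathbb E\,\Big\|\nu-\sum_ka_k\delta_{Z_k}\Big\|^2 .$$

Hence $F$ is affine in each position coordinate between consecutive integers.

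Suppose that all points of nonzero weight are on pixels. Consider a point of weight $a$ at a pixel $z$ with $U(z)=0$, as holds when the weights are optimal. The slope of $F$ toward a neighbor $z+u$ equals the change in $F$ over the whole step, which is

$$D_u=2a^2\big(R(0)-R(u)\big)-2a\,U(z+u). \tag{6}$$

### 4.1. Characterization of the Spectrum

Consider the spectra

$$\frac1{S(\xi)}=m^2+c_1(2-2\cos\xi_1)+c_2(2-2\cos\xi_2),\qquad m>0,\quad c_1,c_2\ge0 . \tag{7}$$

This is the anisotropic form of (1), including the degenerate cases in which a coupling vanishes. Put $c_u=c_i$ for $u=\pm e_i$.

**Lemma 4.** *Assume (7) and the setting of (6). If $z\notin T$ and $\mu(z)=a$, then*

$$\sum_uc_uD_u=-2m^2R(0)\,a^2 .$$

*Proof.* Evaluating $JU=\nu-\mu$ at $z$ gives $\sum_uc_uU(z+u)=a$. Evaluating $JR=\delta_0$ at $0$ gives $\sum_uc_u(R(0)-R(u))=1-m^2R(0)$. Substitute both into (6). ∎

A misplaced point with nonzero weight therefore always has a downhill direction. This removes all traps, and no other spectrum does so.

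**Theorem 5.** *For a positive definite homogeneous covariance and real weights, the following are equivalent.*

1. *The spectrum has the form (7).*
2. *For every $K$ and every target with $|T|\le K$, the loss $F$ has no traps.*
3. *For every $K\le5$ and every target with $|T|\le K$, the loss $F$ has no strict local minimum of positive loss.*

### 4.2. Convergence

Two points sharing a pixel can form a flat local minimum of $F$, which is escaped by transferring weight between them. Optimizing out the weights removes these minima. Write $\bar F(\theta)=\min_aF(a,\theta)$.

*Coordinate descent* starts from any $K$ distinct pixels. At each step it fits the weights and makes the one-pixel move with the most negative slope (6).

**Theorem 6.** *Let the input be the inverse-square field with $m\le1$, and let the pixels of $T$ be pairwise at distance at least $2$.*

*(a) Let $n$ be even. For every $\nu$ positive on $T$, and for almost every real $\nu$ supported on $T$, every local minimum of $\bar F$ is global.*

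*(b) If $\nu$ is positive on $T$, each step of coordinate descent multiplies the loss by at most*

$$1-\frac{m^2\eta^2}{2K^2},\qquad\text{where}\quad\eta=\frac{\min_tR(t)}{(5^5R(0))^{|T|}} .$$

*The loss reaches zero after finitely many steps. For $m=1/n$, with $K$ and the values of $\nu$ fixed, $n^2(\log n)^{O(1)}$ steps suffice.*

Part (b) shows that the available slopes are at least inverse polynomial in this regime. It does not claim a speedup over scanning the image.

## 5. Generalizations

### 5.1. Input-Dependent Offsets

If weights and offsets are predicted from side information independent of $x$, the results above apply to each value of that information. In a SelfWarp block [1], the offsets are computed from the image itself. We model this as follows.

Let $x$ be Gaussian, and let $\Lambda$ be the set of pixels read by the offset predictor. The target is $\langle\nu(x_\Lambda),x\rangle$, so its positions and coefficients may vary with the image. The layer's weights, positions and an additive bias are unconstrained functions of $x_\Lambda$, and the bias is kept optimal. The risk then separates over values of $x_\Lambda$. Write $L_\Lambda(a,\theta)$ for the conditional loss.

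**Corollary 7.** *The following hold for each value of $x_\Lambda$.*

*(a) Theorem 1 holds for $L_\Lambda$, with the constants for $K+|\Lambda|$ points, provided $\Lambda$ is also at distance at least $\rho$ from $T$.*

*(b) If the spectrum has the form (7) and $|T|\le K$, then $L_\Lambda+\sum_ka_k^2v(\theta_k)$ has no traps.*

### 5.2. Filtering the Loss

In an active convolution, the same offsets are used at every pixel. If the target is also a convolution, the error is a filtered copy of $x$. Let $S_0$ be the spectrum (1), and pass the error through a filter with squared frequency response $S_0/S$. Its mean square is then exactly the loss (2) for $S_0$. With $v$ computed from $S_0$, the positive conclusions of Theorems 5 and 6 therefore hold for every positive input spectrum.

## 6. Conclusion

On inverse-square inputs, the variance lost to interpolation can confine a dynamic sampling layer to a bounded neighborhood of its initialization. Restoring that variance removes every trap for targets on at most $K$ pixels, and this property characterizes the inverse-square family.

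The locking theorem concerns noiseless continuous-time descent with optimal weights, and its constants are not explicit. Large steps or gradient noise may cross the barriers. We have not treated stacked layers, finite samples or offset predictors with a restricted parameterization, and we have not tested the correction experimentally.

# Supplementary Material

## A. Random Field Preliminaries

**Fitting on pixels.** For a set $Z$ of pixels, let $R_Z$ be the inverse of the restriction of $J$ to $Z^c$, extended by zero. The best $\mu$ supported on $Z$ is characterized by $U=0$ on $Z$. Since $JU=\nu-\mu$,

$$U=R_Z\nu,\qquad\mu(z)=\nu(z)-\sum_{u\notin Z}J(z,u)U(u)\quad(z\in Z),\qquad\|\nu-\mu\|^2=\langle\nu,R_Z\nu\rangle. \tag{8}$$

Suppose $J$ satisfies the assumption of Proposition 3 and $Z^c$ is connected. Then its restriction is an irreducible nonsingular M-matrix, so $R_Z$ is entrywise positive on $Z^c$.

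For the inverse-square field, $R_Z(u,u')$ is the sum of $(4+m^2)^{-(\ell+1)}$ over nearest-neighbor paths from $u$ to $u'$ avoiding $Z$, where $\ell$ is the length of the path. Consider the walk that moves to each neighbor with probability $1/(4+m^2)$ and is otherwise killed. Then (8) becomes

$$\mu(z)=\sum_\tau\nu(\tau)\,\mathbb P_\tau(\text{the first visit to }Z\text{ is at }z). \tag{9}$$

**Potential kernel.** We use the following standard facts [24, Ch. 4; 25]:

$$A(z)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{1-\cos(\xi\cdot z)}{4-2\cos\xi_1-2\cos\xi_2}\,d\xi=\frac{\log(1+|z|)}{2\pi}+O(1),$$

with $A(1,0)=1/4$ and $A(1,1)=1/\pi$. These two values give (3). The *mass* of a vector is the sum of its entries. The integral shows that $-\langle e,Ae\rangle\ge|e|_2^2/8$ for every finitely supported $e$ of mass zero.

**Harmonic functions.** If $H\ge0$ is harmonic on $\{|z|<\sigma\}$, then

$$H(z)=H(0)\big(1+O(|z|/\sigma)\big)\qquad\text{for }|z|\le\sigma/4. \tag{10}$$

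This combines the discrete Harnack inequality and difference estimate [24, §6.3].

**Monotonicity.** Let $P_y$ be the transition kernel at time $y$ of the continuous-time walk on the $n$-cycle, with rate one in each direction. For the inverse-square field,

$$R(t)=\int_0^\infty e^{-m^2y}P_y(t_1)P_y(t_2)\,dy .$$

With the walk on $\mathbb Z$, likewise $A(t)=\int_0^\infty\big(P_y(0)^2-P_y(t_1)P_y(t_2)\big)dy$. By reflection, $P_y$ is strictly decreasing in the distance from $0$, and it is positive. Hence $R$ is strictly decreasing, and $A$ strictly increasing, in the distance of each coordinate from $0$.

**The case $m=1/n$.** The standard torus estimate is $R(t)=(2\pi)^{-1}\log\frac n{1+|t|}+O(1)$. Also $R\ge1/3$, because the Fourier series of $P_y$ gives $P_y\ge0.99/n$ for $y\ge n^2$.

For the example after Theorem 1, let $Z$ consist of all pixels at distance at least $n/8$ from $\tau$. For large $n$, the layer only ever reads pixels of $Z$. By (8) and (9), its loss is at least $R(0)-\max_{z\in Z}R(z-\tau)=R(0)-O(1)$.

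## B. Screening Estimate

Near a well-separated group of points, the function $U$ is almost entirely determined by that group. The next lemma bounds the error relative to the group's own mass, however small that mass is and however many other groups there are. The input is the inverse-square field.

A *group of type $(D,M,\delta)$* consists of a pixel $z_0$ and a linear space $E$ of vectors supported within distance $D$ of $z_0$. We require $E$ to contain a vector of mass one and $\ell^1$ norm at most $M$.

**Lemma 8.** *To each type one can assign an integer $\sigma>D$ and a number $m_0\in(0,1]$ so that the following holds. Take any family of groups $(z_i,E_i)$, possibly of different types, with $m\le m_0$ and $n>2\sigma$ for each. Suppose the boxes $\{|z-z_i|\le\sigma_i\}$ are disjoint from each other and from $T$. Let $\nu\ge0$ and $\mu_i\in E_i$, and suppose $U=R(\nu-\sum_i\mu_i)$ is orthogonal to every $E_i$.*

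*Then each $\mu_i$ has mass $q_i>0$, and $U-A\mu_i$ has oscillation at most $\delta_iq_i$ on $\{|z-z_i|\le D_i\}$.*

*Proof.* We first treat one group, centered at the origin.

*Step 1: an inner radius.* The form $-A$ is positive definite on vectors of mass zero. So there is a unique $p\in E$ of mass one with $\langle e,Ap\rangle=0$ for all $e\in E$ of mass zero. By the bound $-\langle e,Ae\rangle\ge|e|_2^2/8$, its norm is bounded in terms of $D$ and $M$. The asymptotics of $A$ then give an integer $r>D$, depending only on $D$ and $M$, such that

$$(Ap)(z)-\langle p,Ap\rangle\ge2\qquad\text{for }|z|=r. \tag{11}$$

Constants below depend only on $D$ and $M$. We take $\sigma$ large and write $\epsilon=(\log\sigma)/\sigma$.

*Step 2: estimates in a box.* Let $B=\{|z|<\sigma\}$, and let $\partial B$ be the set of outside pixels with a nearest neighbor in $B$. Let $G$ be the Dirichlet Green function of $m^2-\Delta$ on $B$. For $g$ on $\partial B$, let $H$ solve $(m^2-\Delta)H=0$ on $B$ with boundary values $g$. We claim that for small $m$, for $g\ge0$ and for $|z|,|u|\le r$,

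$$H(z)=H(0)\big(1+O(1/\sigma)\big),\qquad G(z,u)=G(0,0)-A(z-u)+O(\epsilon),\qquad G(0,0)\asymp\log\sigma. \tag{12}$$

For $m=0$, the first statement is (10). The function $G(z,u)+A(z-u)$ is symmetric and harmonic in $z$, with boundary values of order $\log\sigma$. Applying (10) in each variable gives the other two statements.

For fixed $\sigma$, the matrix $G$ and the finitely many solutions with $g=\delta_w$ depend continuously on $m$. So (12) persists, with slightly larger constants, for $m\le m_0(\sigma)$.

*Step 3: the local problem.* Given $g$, there is a unique $\mu\in E$ such that $U=H-G\mu$ is orthogonal to $E$, because $G$ is positive definite. Both $\mu$ and $U$ are linear in $g$.

Let $g\ge0$ be nonzero, so that $h=H(0)>0$. Write $\mu=qp+e$ with $e$ of mass zero. By (12),

$$\langle e,H\rangle=O(h|e|_2/\sigma),\qquad\langle e,Gp\rangle=O(\epsilon|e|_2).$$

Also $\langle e,Ge\rangle\ge|e|_2^2/9$. The condition $\langle e,U\rangle=0$ therefore gives $|e|_2=O(h/\sigma+\epsilon|q|)$. The condition $\langle p,U\rangle=0$ gives

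$$h\big(1+O(1/\sigma)\big)=q\big(G(0,0)+O(1)\big)+O(\epsilon|e|_2).$$

For large $\sigma$, it follows that $q>0$, $q\asymp h/\log\sigma$ and $|e|_2=O(\epsilon q)$. On $\{|z|\le r\}$ we obtain

$$U=\text{const}+A\mu+O(\epsilon q)=q\big(Ap-\langle p,Ap\rangle\big)+O(\epsilon q), \tag{13}$$

where the constant is identified from $\langle p,U\rangle=0$.

For large $\sigma$, the first equality gives the stated oscillation bound. The second, with (11), gives $U>0$ on the shell $\{|z|=r\}$. On that shell $G\mu=q(G(0,0)+O(1))>0$, so $U<H\le\max g$. Applying these facts to $g=\delta_w$ and to $g\equiv1$ shows that, for every real $g$,

$$U(z)=\sum_{w\in\partial B}\kappa(z,w)g(w)\quad\text{for }|z|=r,\qquad\kappa>0,\qquad\sum_w\kappa(z,w)<1. \tag{14}$$

*Step 4: a maximum principle.* Return to the whole family. In each box $B_i$, the function $U$ solves the local problem with $g=U|_{\partial B_i}$. It remains to show that these boundary values are positive.

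Let $\Omega$ be the grid with the sets $\{|z-z_i|<r_i\}$ removed. It contains every $\partial B_i$. Suppose $U$ has a negative minimum over $\Omega$ at $z$. If $z$ is on a shell, (14) gives $U(z)>\min_\Omega U$, a contradiction. Otherwise all four neighbors of $z$ lie in $\Omega$, so $(m^2-\Delta)U(z)<0$. This contradicts $\nu(z)\ge0$. Thus $U\ge0$ on $\Omega$.

If $U(z)=0$ at a pixel of $\Omega$ off the shells, then $\nu(z)=0$ and $U$ vanishes at all four neighbors. The set $\Omega$ with the shells removed is connected, since a path can go around each removed square inside its own box. It contains $T$, so $U$ has no zero on it. In particular $U>0$ on every $\partial B_i$, and Step 3 applies. ∎

## C. Locking Derivations

### Proof of Theorem 1

*Scales.* Put $D_1=1$. Given $D_j$, let $b_j>0$ and $b_j'$ be the minimum and maximum of $A(t+e_1)-A(t)$ over $t_1\ge0$ and $|t|\le2D_j+4$. Choose $\delta_j\in(0,1)$ with

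$$(1-\delta_j)b_j\ge\delta_j(b_j'+1).$$

Let $\sigma_j$ be the radius given by Lemma 8 for type $(D_j+2,1,\delta_j)$, and set

$$d_j=\sum_{i\le j}(2D_i+2),\qquad s_j=2\sigma_j+2+4d_j,\qquad D_{j+1}=8s_j .$$

These three sequences increase. Let $\rho=2s_K$, and let $m_0$ be the least of the $K$ thresholds from the lemma.

Call a partition of the points into clusters *admissible* if every cluster of $j$ points has diameter at most $D_j$, and is at distance at least $s_j$ from $T$ and from all other points.

*Step 1: a cluster cannot drift.* We claim that during a time interval on which the partition is admissible and a cluster $C$ of $j$ points persists, each point of $C$ moves by at most $D_j+2$.

Fix a time and an optimal $a\ge0$. To each cluster attach the span of those $p(\theta_k)$ with $a_k>0$, centered at a pixel nearest to one of its points. Omit clusters whose weights all vanish, since their gradients are zero. Optimality makes $U$ orthogonal to these spaces, and admissibility makes the boxes disjoint. So Lemma 8 applies.

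Lift $C$ to the plane, and let $k$ be a leftmost point of $C$. Suppose $a_k>0$ and $\theta_{k,1}\in(\ell-\delta_j,\ell)$ for an integer $\ell$. The nonnegative vector $\mu_C=\sum_{i\in C}a_ip(\theta_i)$, of mass $q$, is supported on columns $\ell-1$ and above. At most $\delta_jq$ of its mass lies on column $\ell-1$. For each row $y$ used by point $k$, Lemma 8 gives

$$U(\ell-1,y)-U(\ell,y)\ge q\big((1-\delta_j)b_j-\delta_jb_j'-\delta_j\big)\ge0 .$$

By (2),

$$\partial_{\theta_{k,1}}L=2a_k\sum_y\varphi(\theta_{k,2}-y)\big(U(\ell-1,y)-U(\ell,y)\big)\ge0 .$$

The same inequality is trivial when $a_k=0$.

The function $\min_{k\in C}\theta_{k,1}$ is absolutely continuous, and almost everywhere its derivative is that of a coordinate attaining the minimum. This derivative is nonpositive whenever the minimum lies in a strip $(\ell-\delta_j,\ell)$. So the minimum cannot cross such a strip upward, and it increases by at most $2$.

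Since the diameter is at most $D_j$, no point moves to the right by more than $D_j+2$. The other three directions are symmetric, which proves the claim.

*Step 2: forming clusters.* Given a set of points, start with singletons. Merge two clusters whenever their distance is less than $2s_j$, where $j$ is the larger of their sizes. Every cluster of size $i$ formed in this way has diameter at most $D_i/2$. Indeed, by induction a merger produces diameter at most $D_j+2s_j\le D_{j+1}/2$. When merging stops, any two clusters are at distance at least $2s_j$, with $j$ the larger size.

*Step 3: following the trajectory.* Apply Step 2 to all points at time zero. Whenever a cluster of $j$ points reaches diameter $D_j$, apply Step 2 to its points. The diameter bound forces the new clusters to be strictly smaller, so there are at most $K-1$ such events.

The partition is initially admissible. While it remains so, Step 1 shows that a point moves by at most $d_j$ after joining a cluster of size $j$, because the sizes of its later clusters strictly decrease.

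Consider two points in different clusters. When they were first separated, their clusters had larger size $j$ and their distance was at least $2s_j$. That distance remains at least $2s_j-2d_j\ge\frac32s_j$, and their current clusters have size at most $j$. Every point also remains at distance at least $2s_K-d_K>s_K$ from $T$.

Thus the separation conditions hold with a strict margin, and the splitting rule maintains the diameter conditions. By continuity the partition is admissible for all time. Each point moves by at most $d_K\le\rho/8$. ∎

### Proof of Theorem 2

Apply Lemma 8 with $E_k$ spanned by $p(\theta_k)$ and $s=2\sigma+2$. Choose $D$ to cover the supports of $p$ and its derivatives, take $M=\sup_\theta|p(\theta)|_1$, and use a small tolerance $\delta'$. The normal equations give the required orthogonality, so $a_k>0$.

Each partial derivative of $p$ has mass zero and bounded $\ell^1$ norm. Hence (2) gives

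$$\nabla_{\theta_k}L=-2a_k^2\langle\nabla p(\theta_k),Ap(\theta_k)\rangle+O(\delta'a_k^2)=-a_k^2\nabla\Psi(\theta_k)+O(\delta'a_k^2),$$

with a constant depending only on $\varphi$. Taking $\delta'$ small proves (4).

For bilinear interpolation, (3) shows that the inward derivative of $\Psi$ on every side of a cell is at least $1/\pi>1/4$. So at every boundary point of the product of the $K$ cells, some inward move decreases $\min_aL$. The minimum over the product is therefore strictly below the minimum over its boundary. It is positive, because the cells miss $T$. No non-increasing path from a minimizer can leave the product, so the minimizer is a trap. ∎

### Proof of Proposition 3

Let $Z$ consist of the two endpoints of a side of the cell. Its complement is connected. By (8), the best fit on $Z$ has $U>0$ off $Z$, and both of its weights are positive. It therefore equals $ap(\theta)$ for some $a>0$ and some $\theta$ on that side, and it minimizes $L$ over the side.

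The inward derivative there is $-2a\langle p',U\rangle<0$, where $p'$ is the translate of $p(\theta)$ to the opposite side. This holds for all four sides. So the minimum over the cell, which is positive, lies strictly below the minimum over its boundary and gives a trap.

It remains to check the examples. Put $J_0=(m^2-\Delta)^{\alpha/2}$. The case $\alpha=2$ is immediate. For $\alpha<2$, the matrix $J_0$ is a positive multiple of

$$\int_0^\infty\big(I-e^{-y(m^2-\Delta)}\big)\,y^{-1-\alpha/2}\,dy,$$

whose off-diagonal entries are negative. For $\sigma>0$ we have $J=\sigma^{-2}I-\sigma^{-4}(J_0+\sigma^{-2}I)^{-1}$, and the last inverse is entrywise positive. ∎

## D. Characterization of the Spectrum

We prove Theorem 5.

**1 implies 2.** Since $F$ is affine in each coordinate between integers, we can move the coordinates to integers one at a time without increasing it. Then move the weights along a segment to an optimum, which does not increase $F$ by convexity.

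Let $Z$ be the set of occupied pixels. If $T\subseteq Z$, the loss is zero. Otherwise, since $K\ge|T|$, at least one of the following steps is available.

- Two points share a pixel. Transfer the weight of one to the other, and move the weightless point to an unoccupied pixel of $T$.
- A point alone on a pixel outside $T$ has weight zero. Move it to an unoccupied pixel of $T$.
- A point alone on a pixel outside $T$ has nonzero weight. By Lemma 4, some one-pixel move strictly decreases $F$. Make that move.

The first two steps leave $F$ unchanged. Refit the weights after each step.

The number $|Z\cap T|$ never decreases. Each step either increases it or strictly lowers the fitted loss, which takes finitely many values. So the process ends at zero loss.

**2 implies 3.** A strict local minimum of positive loss is a trap.

**3 implies 1.** Suppose the points occupy distinct pixels, the weights are optimal, and all $4K$ slopes (6) are positive. This is a strict local minimum of $F$. Indeed, $F$ is strictly convex in the weights at these positions, the slopes stay positive for nearby weights, and the remaining terms are quadratic in the displacement. We construct such a point whenever (7) fails.

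Let $N$ be the set of four nearest neighbors of $0$. For $N'\subseteq N$ and $\tau\notin N'\cup\{0\}$, take

$$\nu=\delta_\tau+M\sum_{u\in N'}\delta_u,$$

and place $K=|N'|+1$ points on $N'\cup\{0\}$ with optimal weights. The loss is positive.

Neither $U$ nor the weight $a$ at $0$ depends on $M$, while the weights on $N'$ are $M+O(1)$. Since $R(0)>R(u)$ for $u\ne0$, all slopes of the points on $N'$ are positive for large $M$. Only the point at $0$ remains. Its weight is $a=\mathbb E[\zeta x_\tau]/\mathbb E[\zeta^2]$, where $\zeta$ is the residual of the linear regression of $x_0$ on $x_{N'}$.

*Case 1: $J\delta_0$ is not supported on $N\cup\{0\}$.* Take $N'=N$ and write $\zeta=\langle w,x\rangle$. The vector $w$ is supported on $N\cup\{0\}$, and $Rw$ vanishes on $N$. If $Rw$ vanished everywhere off $0$, then $J\delta_0$ would be a multiple of $w$, contrary to assumption. So some $\tau$ gives $a\ne0$. Since $U=0$ on $N$, all four slopes at $0$ equal $2a^2(R(0)-R(u))>0$.

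*Case 2: $J\delta_0$ is supported on $N\cup\{0\}$.* Then the formula in (7) holds with real $c_1,c_2$ and $m^2=1/S(0)>0$. Since (7) fails, we may assume $c_1<0$. Take $\tau=e_1$ and $N'=N\setminus\{e_1\}$.

The variable $J(0,0)x_0-\sum_uc_ux_u$ is uncorrelated with every pixel other than $0$. So $\mathbb E[\zeta x_\tau]$ equals $c_1/J(0,0)$ times the residual variance of $x_\tau$ after regression on $x_{N'}$. Thus $a<0$. Also $U(\tau)$ equals the loss, which is positive, and $U=0$ on $N'$. By (6), all four slopes at $0$ are positive. ∎

## E. Convergence Derivations

### Proof of Theorem 6(a)

Let $\theta$ be a local minimum of $\bar F$, and let $a$ be any optimal weight vector. For nearby $\theta'$,

$$F(a,\theta')\ge\bar F(\theta')\ge\bar F(\theta)=F(a,\theta). \tag{15}$$

*Points of nonzero weight are on pixels.* Let $\Pi$ be the cube obtained by letting each non-integer coordinate of $\theta$ range over its unit interval. On $\Pi$, the function $F(a,\cdot)$ is multi-affine, hence harmonic. It has an interior local minimum, so it is constant.

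By (15), $a$ is then optimal at all nearby points of $\Pi$. Since $\nabla_aF(a,\cdot)$ is a polynomial on $\Pi$, it vanishes throughout $\Pi$. So $a$ is optimal at every vertex.

Suppose $a_k\ne0$ and $\theta_k$ is not a pixel. Choose two vertices of $\Pi$ that differ only by placing point $k$ at nearest neighbors $u$ and $u'$. The two functions $U$ differ by $a_kR(\delta_u-\delta_{u'})$.

If $K\ge2$, both functions vanish at the position $w$ of another point, so $R(w-u)=R(w-u')$. If $K=1$, then $T=\{w\}$, and the normal equations give $\nu(w)R(w-u)=a_1R(0)=\nu(w)R(w-u')$. Since $n$ is even, $u$ and $u'$ have different distances from $w$ in the coordinate where they differ. In both cases this contradicts the strict monotonicity of $R$.

*The support $Z$ of $\mu$ lies in $T$.* Concentrate the weight at each pixel on one point. The weights remain optimal, and $U=0$ on $Z$. At a pixel of $Z\setminus T$, Lemma 4 would give a negative slope, contradicting (15).

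*The support equals $T$.* Otherwise $|Z|<K$, so some point $k$ has weight zero. Moving it does not change $F$, so by (15) the weights stay optimal. Thus $\langle p(\theta_k'),U\rangle=0$ for all $\theta_k'$ near $\theta_k$, and $U$ vanishes at all four corners of a cell. One corner $u$ lies outside $T$, and (8) gives

$$\sum_{\tau\in T\setminus Z}R_Z(u,\tau)\,\nu(\tau)=0 .$$

The complement of $Z$ is connected, because a path can go around each pixel of $T$. Hence all the coefficients are positive. The equation is impossible for positive $\nu$. For real $\nu$, it confines $\nu$ to one of finitely many hyperplanes. Outside these, $Z=T$ and the loss is zero. ∎

### Proof of Theorem 6(b)

We first show that for $Y\subseteq T$ and $\tau,z\notin Y$,

$$R_Y(\tau,z)\ge(5^5R(0))^{-|Y|}\,R(\tau-z). \tag{16}$$

Add the pixels of $Y$ one at a time. When $w$ is added to $Y'$, the ring of eight pixels around $w$ is disjoint from $T$. Paths that avoid this ring also avoid $w$, so their contribution is unchanged.

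Split every other path at its first and last visits $u,u'$ to the ring. The first and last pieces avoid $w$. The middle pieces contribute $R_{Y'}(u,u')\le R(0)$ before $w$ is added. Afterward they contribute at least $5^{-5}$, since a path of at most four steps along the ring joins $u$ to $u'$. As $5^5R(0)\ge1$, this proves (16).

Now let the points occupy a set $Z$ of $K$ distinct pixels with $T\not\subseteq Z$. Choose $z_0\in Z\setminus T$, and put $Y=Z\cap T$ and $\bar\nu=\sum_{\tau\in T\setminus Z}\nu(\tau)$. By (16), the killed walk from any $\tau\in T\setminus Z$ reaches $z_0$ before $Y$ with probability

$$\frac{R_Y(\tau,z_0)}{R_Y(z_0,z_0)}\ge\eta .$$

On that event its first visit to $Z$ lies outside $T$. By (9), the weights on $Z\setminus T$ sum to at least $\eta\bar\nu$, so one of them is at least $\eta\bar\nu/K$. Lemma 4 then gives a move that lowers $F$ by at least

$$\frac{m^2\eta^2}{2K^2}\,R(0)\,\bar\nu^2 .$$

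The current loss is at most $R(0)\bar\nu^2$, by comparison with the restriction of $\nu$ to $Z$. This proves the rate. By (6), a move of negative slope never ends on an occupied pixel, so the points remain distinct.

While $T\not\subseteq Z$, the loss is at least $\min_T\nu^2/9$, because the eigenvalues of $J$ are at most $9$. The number of steps is therefore at most

$$1+\frac{2K^2}{m^2\eta^2}\,\log\frac{9R(0)\,|\nu|_1^2}{\min_T\nu^2}.$$

For $m=1/n$, substitute $R(0)=O(\log n)$ and $\min R\ge1/3$. ∎

## F. Input-Dependent Offsets

We prove Corollary 7. Given $x_\Lambda$, the Gaussian field has covariance $R_\Lambda$, and the optimal bias cancels the conditional mean of the error. By (8),

$$L_\Lambda(a,\theta)=\langle\nu-\mu,R_\Lambda(\nu-\mu)\rangle=\min_{\beta\in\mathbb R^\Lambda}\|\nu-\mu-\beta\|^2 .$$

The pixels of $\Lambda$ thus act as immobile points with optimal real weights $\beta$.

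*(a)* Run the proof of Theorem 1 on all $K+|\Lambda|$ points. Include $\delta_u$ in the space attached to a cluster whenever that cluster contains the immobile point $u\in\Lambda$. Lemma 8 still applies, since it places no sign condition on the $\mu_i$.

Step 1 is unchanged for clusters without an immobile point. In a cluster of size $j$ that contains one, every point stays within $D_j$ of it and so moves by at most $2D_j$. The definition of $d_j$ covers both cases, and Steps 2 and 3 are unchanged.

*(b)* Use the path from Section D with $T\cup\Lambda$ in place of $T$. When two points share a pixel, always move a mobile one. Start each move of a weighted point, including each rounding move, with the optimal $\beta$.

Along such a move, the corrected conditional loss is a minimum over $\beta$ of affine functions, so it is concave. It never exceeds its initial value, so it is non-increasing. Weight transfers and moves of weightless points leave it unchanged, and refitting does not increase it by convexity. The path ends at zero loss. ∎
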